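# Features Make Exponentially Large Mixtures of Plackett-Luce Models Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ Plackett-Luce models over $m$ alternatives is not identifiable from top-$l$ orders once $k>(l+1)/2$. Even linear orders therefore support at most $m/2$ components. We ask whether this limit persists when each alternative has $d$ features, the same for all agents, and show that it does not. For generic features with $d,l\le m^{1-\epsilon}$, the largest $k$ for which *every* $k$-component mixture is identifiable from top-$l$ orders is $m^{\Theta(l)}$. For linear orders it is $2^{\Omega(m)}$ whenever $m\ge 5d+6$. Thus $O(d+\log k)$ alternatives suffice, whereas the model without features needs at least $2k$. The components need not be generic, bounded, or separated. The proof combines the Ax-Schanuel theorem with a count of poles on an algebraic curve.

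## 1 Introduction

Mixtures of Plackett-Luce models (PL) are a standard tool for learning the preferences of a heterogeneous population. Each component is interpreted as a type of agent. That interpretation requires *identifiability*: different mixtures must give different distributions over the data.

Without features, few types can be identified. The mixture of $k$ PLs over $m$ alternatives, denoted by $k$-PL, is not identifiable from linear orders when $k>m/2$ [Zhao et al., 2016]. It is not identifiable from top-$l$ orders when $k>(l+1)/2$ [Zhao and Xia, 2019].

Zhao, Liu, and Xia [2022] studied mixtures of PLs *with features*, in which utilities are linear in known feature vectors. Their identifiability theorem for mixtures assumes that $k$-PL is identifiable, so it inherits the limit $k\le m/2$. Yet features restrict the set of available components, and this might remove the mixtures that cause the trouble.

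The effect is easiest to isolate when all agents rank the same alternatives with the same features, as in the "AltFeatures Only" experiment of that paper. The data then follow a single distribution, and no variation of features across agents can be exploited. This leads to the following question. **How many components can be identified from top-$l$ orders over one fixed set of alternatives with features?**

| | features | data | parameters covered | number of components |
|---|---|---|---|---|
| **This work** (Coro. 2) | generic | top-$l$ | all | $m^{\Theta(l)}$ if $d,l\le m^{1-\epsilon}$ |
| **This work** (Coro. 1) | generic | linear orders | all | $2^{\Omega(m)}$ if $m\ge 5d+6$ |
| Zhao et al. [2022] | full row rank | linear orders | all | as for $k$-PL, so at most $m/2$ |
| Zhao and Xia [2019] | none | top-$l$ | all | at most $(l+1)/2$ |
| Zhao et al. [2016] | none | linear orders | almost all | $\lfloor (m-2)/2\rfloor!$ |

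*Table 1: Identifiability of PL mixtures in this work and in previous work.*

**Our Contributions.** We define the *capacity* of a feature matrix as the largest $k$ for which all mixtures of at most $k$ components are identifiable, and we bound it from both sides.

**Identifiability.** Theorem 1 gives an explicit lower bound for all feature matrices outside a closed set of measure zero. One such matrix works for all mixtures simultaneously, including mixtures chosen with knowledge of the features. By Corollary 1, $O(d+\log k)$ alternatives are enough for $k$ components.

**Growth of the capacity.** Theorem 2 gives upper bounds for every feature matrix. Corollary 2 combines the bounds and determines the logarithm of the capacity, up to a factor depending only on $\epsilon$, when $d,l\le m^{1-\epsilon}$.

**Related Work and Discussions.** Table 1 lists the closest results. *Generic identifiability* [Allman et al., 2009; Zhao et al., 2016; Zhang et al., 2022] can accommodate many components, but it discards a null set of parameters. When $d<m-1$, the entire model with features is a null subset of $k$-PL, so those results do not apply to it. Our genericity assumption concerns only the observed features.

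Li et al. [2026] address the $m/2$ limit by adding at least $k$ alternatives with distinct scores, so $k$ stays below the total number of alternatives. For top-1 data, Bing et al. [2024] prove identifiability with random shared features as $m\to\infty$. Grün and Leisch [2008] and Fox et al. [2012] study logit mixtures whose features vary across observations. Chang et al. [2024] show that affinely dependent features limit what mixed logit can approximate. Our results show what low-dimensional features gain in return.

The usual way to obtain a guarantee for all parameters from a generic design is to count dimensions [Sontag, 2002; Amir et al., 2023]. Lemma 1 is a version of that argument. It extracts one condition per alternative and stops at about $m/(2d+2)$ components. The difficulty beyond that point is that a mixture has far more parameters than the feature matrix has entries. We overcome it with the theorem of Ax [1971], which Améndola and Rodriguez [2026] recently applied to a different question, the number of modes of a Gaussian mixture. Counting incidences with translates of a curve, as in Lemma 3, is a familiar idea in additive combinatorics [Elekes et al., 2000].

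## 2 Preliminaries

Let $\mathcal A=\{a_1,\dots,a_m\}$ be the set of alternatives. Alternative $a_i$ has a known feature vector $x_i\in\mathbb R^d$, where $d\ge1$. All agents share the feature matrix $X=[x_1,\dots,x_m]$. Throughout, $1\le l\le m-1$, and top-$(m-1)$ orders are linear orders.

**Definition 1 (PL with features).** Given $\beta\in\mathbb R^d$, let $w_i=e^{\beta\cdot x_i}$. The top-$l$ order $O=a_{i_1}\succ\dots\succ a_{i_l}\succ\text{others}$ has probability
$$\Pr(O\mid\beta)=\prod_{p=1}^{l}\frac{w_{i_p}}{\sum_{i\notin\{i_1,\dots,i_{p-1}\}}w_i}.$$

**Definition 2 (Mixtures).** A *$k$-mixture* is a probability measure $G=\sum_r\alpha_r\delta_{\beta_r}$ on $\mathbb R^d$ with at most $k$ atoms. It gives $O$ the probability $\sum_r\alpha_r\Pr(O\mid\beta_r)$.

Using measures removes the ambiguity caused by relabeled, repeated, or zero-weight components.

**Definition 3 (Capacity).** The *capacity* $k^*(X,l)$ is the largest $k$ such that distinct $k$-mixtures always give distinct distributions over top-$l$ orders. It is $0$ if this fails for $k=1$.

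The capacity is nondecreasing in $l$. A statement holds for *generic* $X$ if it holds outside a closed subset of $\mathbb R^{d\times m}$ of Lebesgue measure zero. It then holds almost surely when $X$ has a density, and it survives sufficiently small perturbations of such an $X$.

In the model $k$-$\mathrm{PL}_{\mathcal X}$-TO of Zhao et al. [2022], an agent reports a top-$l$ order with probability $\phi_l$. The distribution of lengths determines $\vec\phi$. Hence every parameter with $\phi_l>0$ is identifiable when $k\le k^*(X,l)$. If agents have different feature matrices, it is enough that one of the matrices satisfies this inequality.

**Example 1.** Let $d=1$ and $X=[1,0,\dots,0]$, which satisfies the full row rank condition of Zhao et al. [2022]. By symmetry, a distribution over top-$l$ orders is determined by the $l$ probabilities that $a_1$ is ranked at positions $1,\dots,l$. A $k$-mixture has $2k-1$ free parameters, so $k^*(X,l)\le(l+1)/2$. This is the family of components used by Zhao and Xia [2019]. Low dimension and full rank are therefore not sufficient for a large capacity. $\square$

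## 3 Identifiability from Top-$l$ Orders

Our main theorem shows that matrices like the one in Example 1 are exceptional.

**Theorem 1.** *Let $t\ge1$ and $q\ge2$ be integers with $3t+2\le l$ and $3t(q-1)\le m-2d-3$. Define*
$$L=\min\left\{2^{2d+1},\ \Big(1+\frac{2d+1}{3t}\Big)^{3t}\right\}.$$
*Then, for generic $X$,*
$$k^*(X,l)\ \ge\ \left\lfloor \frac18\min\left\{q^t,\ \frac{q^{3t}}{L}\right\}\right\rfloor .$$

The proof is in Appendix A.2, and its idea is as follows. Top-$l$ orders reveal how often $a_m$ wins after a small set $A$ of alternatives is removed. Two indistinguishable mixtures thus give equations
$$\sum_r\frac{c_r}{y_r-u_r(A)}=0,$$
where $y_r$ is the total weight in component $r$ and $u_r(A)$ is the removed weight. If this happens for a set of $X$ of positive measure, the solutions form an analytic family. Ax's theorem lets us regard the $y_r$ as functions on an algebraic curve on which all $u_r(A)$ are constant. Many poles of one term must then be canceled by poles of a second term. This puts many subset sums $(u_r(A),u_s(A))$ on one plane curve, more than Bézout's theorem and the genericity of $X$ allow.

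**Corollary 1.** *Given $k\ge1$, let $t=\max\{\lceil\log_2k\rceil+3,\ d+1\}$. If $m\ge3t+2d+3$ and $l\ge3t+2$, then $k^*(X,l)\ge k$ for generic $X$. Moreover, if $m\ge5d+6$, then for generic $X$,*
$$k^*(X,m-1)\ge\big\lfloor2^{(m-2d-14)/3}\big\rfloor .$$

The proof is in Appendix A.3.

**Example 2.** Consider $m=100$ alternatives with $d=4$ generic features. Theorem 1 with $(t,q)=(3,10)$ shows that top-11 orders identify every mixture of 125 components. Without features, they identify at most 6. With $(t,q)=(29,2)$, linear orders identify every mixture of $2^{26}$ components, compared with at most 50 without features. $\square$

The proof of Theorem 1 uses only the probabilities that $a_m$ is chosen from subsets of $\mathcal A$. The exponential bound therefore also holds for mixed logit with these choice probabilities as the data. There are at most $2^{m-1}$ of them, so for such data the order $2^{\Theta(m)}$ is optimal, by the dimension argument in Appendix A.4.

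## 4 Upper Bounds and the Growth of the Capacity

The next theorem collects what dimension counting gives. In particular, it shows that the capacity for top-1 orders is of order $m/d$ when $m\ge 2d+3$.

**Theorem 2.**

*(a) For every $X$, $\ k^*(X,l)\le \dfrac{m!}{(d+1)\,(m-l)!}$.*

*(b) For every $X$ with $d\le m-1$, $\ k^*(X,l)\le\dfrac{m!}{2\,d!}$.*

*(c) For generic $X$, $\ k^*(X,1)\ge\Big\lfloor\dfrac{m-1}{2d+2}\Big\rfloor$.*

The proof is in Appendix A.4. When $d=m-1$, generic features impose no restriction on the components, and (b) recovers the known limit $m/2$.

**Corollary 2.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $m$, all $d,l\le m^{1-\epsilon}$, and generic $X$,*
$$m^{\epsilon l/8}\le k^*(X,l)\le m^l .$$
*For fixed $d$ and fixed $l\ge5$, the lower bound improves to $\Omega(m^{\lfloor(l-2)/3\rfloor})$.*

The proof is in Appendix A.5.

## 5 Summary and Future Work

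Generic low-dimensional features raise the number of identifiable components from at most $(l+1)/2$ to $m^{\Theta(l)}$ for top-$l$ orders with $l\le m^{1-\epsilon}$. For linear orders they raise it from at most $m/2$ to $2^{\Omega(m)}$.

Several questions remain open. For fixed $d$ and $l$, we place the exponent of $m$ only between about $l/3$ and $l$. For linear orders, we do not know whether the capacity is exponential or factorial in $m$, or how it falls to $m/2$ as $d$ approaches $m$. Finally, our proof gives neither a test for a particular feature matrix nor a sample complexity bound.

## A Proofs

A *relation of size $N$* for $X$ consists of distinct $\beta_1,\dots,\beta_N\in\mathbb R^d$ and nonzero reals $c_1,\dots,c_N$ such that $\sum_rc_r\Pr(O\mid\beta_r)=0$ for all top-$l$ orders $O$. Necessarily $N\ge2$. If $k^*(X,l)<k$, then subtracting two indistinguishable mixtures gives a relation of size at most $2k$.

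It suffices to prove our lower bounds for almost every $X$. Indeed, the set $\{X:k^*(X,l)<k\}$ is definable in the real exponential field, which is o-minimal [Wilkie, 1996]. A definable null set has less than full dimension, and its closure has the same dimension and is also null [van den Dries, 1998].

### A.1 Useful Lemmas

The first lemma bounds the number of rational linear dependencies that a few parameters can create.

**Lemma 1.** *Let $\Theta\subseteq\mathbb R^p$ be open. Let $f:\Theta\times\mathbb R^d\to\mathbb R$ be real analytic, with $f(\theta,\cdot)$ nonconstant for every $\theta$. For almost every $(z_1,\dots,z_n)\in(\mathbb R^d)^n$, the following holds for all $\theta\in\Theta$: the numbers $f(\theta,z_1),\dots,f(\theta,z_n)$ span a $\mathbb Q$-vector space of dimension at least $n-p$.*

*Proof.* Suppose that the dimension is smaller at some point $(\theta,z_1,\dots,z_n)$. Then there are a set $P$ of $p+1$ indices and rationals $b_{ji}$ such that the functions
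$$g_j=f(\theta,z_j)-\sum_{i\notin P}b_{ji}f(\theta,z_i),\qquad j\in P,$$
all vanish at this point.

As a function of $z_j$ alone, $g_j$ is analytic and nonconstant. Hence some partial derivative $\tilde g_j$ of $g_j$ in $z_j$, possibly of order zero, vanishes at the point and has a nonzero $z_j$-gradient there. The function $\tilde g_j$ does not involve $z_{j'}$ for $j'\in P\setminus\{j\}$. So the set where all $\tilde g_j$ vanish and all these gradients are nonzero is a submanifold of $\Theta\times\mathbb R^{dn}$ of codimension $p+1$.

This submanifold has dimension $dn-1$, so its projection to $\mathbb R^{dn}$ is null. There are only countably many choices of $P$, the rationals, and the derivatives. $\square$

For a nonempty connected open set $\Omega\subseteq\mathbb R^D$, let $\mathcal M$ be the fraction field of the ring of real analytic functions on $\Omega$. We use the following case of [Ax, 1971, Theorem 3].

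**Ax-Schanuel theorem.** *If analytic functions $f_1,\dots,f_n$ on $\Omega$ are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}_{\mathcal M}\operatorname{Jac}(f_1,\dots,f_n).$$

The next lemma says that the weights of $d+2$ freely varying alternatives cannot all be algebraic over the weights of the other alternatives. The number $d+2$ does not depend on the number of components.

**Lemma 2.** *Let $\Omega\subseteq(\mathbb R^d)^{d+2}$ be nonempty, connected, and open, with variables $z_1,\dots,z_{d+2}$. Let $\beta_1,\dots,\beta_N:\Omega\to\mathbb R^d$ be analytic and not all identically zero. Let $(\zeta_j)_{j\in J}$ be finitely many fixed vectors in $\mathbb R^d$. Then some $e^{\beta_r\cdot z_i}$ is transcendental over*
$$K_0=\mathbb R\big(e^{\beta_s\cdot\zeta_j}:s\le N,\ j\in J\big)\subseteq\mathcal M .$$

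*Proof.* Let $D=d(d+2)$, and let $E\subseteq\mathcal M$ be the field of rational functions in the $D$ coordinates. Let $V$ be the real span of the coordinate functions $\beta_{ra}$ of all $\beta_r$. Let $\nu\ge1$ be the dimension over $E$ of the $E$-span of $V$.

**Part I.** We show that the functions $\beta_r\cdot z_i$ span a real vector space of dimension at least $\nu+2$ modulo $V$.

Let $\mathcal O\subset E$ consist of the rational functions whose numerator has total degree at most that of the denominator. This is a discrete valuation ring. Its maximal ideal $\mathfrak m$ is generated by $1/\sigma$, where $\sigma$ is any one coordinate. Write $\kappa=\mathcal O/\mathfrak m$.

The $\mathcal O$-module $\Lambda\subset\mathcal M$ generated by $V$ is finitely generated and torsion-free, hence free of rank $\nu$. So $\bar\Lambda=\Lambda/\mathfrak m\Lambda$ has dimension $\nu$ over $\kappa$. Define $\kappa$-linear maps
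$$\psi_r:\kappa^d\to\bar\Lambda,\qquad \psi_r(\xi)=\sum_{a=1}^d\xi_a\bar\beta_{ra}.$$
Their images together span $\bar\Lambda$.

Let $\bar z_i\in\kappa^d$ be the class of $z_i/\sigma$. The $\mathbb R$-linear map $\sigma\Lambda\to\bar\Lambda$ that sends $f$ to the class of $f/\sigma$ vanishes on $V$ and sends $\beta_r\cdot z_i$ to $\psi_r(\bar z_i)$. Let $Z$ be the real span of $\bar z_1,\dots,\bar z_{d+2}$. It suffices to show that $\dim_{\mathbb R}\sum_r\psi_r(Z)\ge\nu+2$.

Take at most $d$ real linear combinations of $z_1,\dots,z_{d+2}$ with linearly independent coefficient vectors. The entries of the resulting vectors are algebraically independent linear forms. Each maximal minor is therefore a nonzero homogeneous polynomial, and it remains nonzero in $\kappa$ after each vector is divided by $\sigma$. It follows that $\dim_{\mathbb R}Z=d+2$, and that any $d$ or fewer $\mathbb R$-independent elements of $Z$ are $\kappa$-independent. In particular, $Z$ spans $\kappa^d$.

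Relabel so that $\psi_1$ has rank $\rho\ge1$. Its kernel has $\kappa$-dimension $d-\rho<d$, so it meets $Z$ in real dimension at most $d-\rho$. Hence $\dim_{\mathbb R}\psi_1(Z)\ge\rho+2$. The sets $\psi_r(Z)$ together span $\bar\Lambda/\operatorname{im}\psi_1$ over $\kappa$, so they contribute at least $\nu-\rho$ further real dimensions. The total is at least $\nu+2$.

**Part II.** Choose three families of functions.

- Among the $\beta_s\cdot\zeta_j\in V$, choose a basis $f_1,\dots,f_p$ of their $\mathbb Q$-span modulo constants. Then $K_0$ is algebraic over $\mathbb R(e^{f_1},\dots,e^{f_p})$.
- Among the $\beta_r\cdot z_i$, choose $g_1,\dots,g_{\nu+1}$ that are $\mathbb R$-independent modulo $V+\mathbb R$. This is possible by Part I.
- Among the $D$ coordinates, choose a maximal family $h_1,\dots,h_b$ such that all of $f,g,h$ together are $\mathbb Q$-independent modulo constants.

By maximality, every coordinate is a linear combination of $f,g,h$ and $1$. The Jacobian of $(f,g,h)$ therefore has rank $D$. The Ax-Schanuel theorem gives
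$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f,g,h,e^f,e^g,e^h)\ge p+(\nu+1)+b+D .$$
On the other hand, $f,g,h$ lie in the field $E(V)$, whose transcendence degree over $\mathbb R$ is at most $D+\nu$. If every $e^{g_i}$ were algebraic over $K_0$, the left side would be at most $D+\nu+p+b$, a contradiction. $\square$

We write $\operatorname{mult}_PC$ for the multiplicity of a plane curve $C$ at a point $P$, which is $0$ if $P\notin C$.

**Lemma 3.** *Let $K$ be an algebraically closed field of characteristic zero, and let $C\subset K^2$ be an irreducible curve of degree $\delta\ge2$. If $S_1,S_2\subset K^2$ have sizes $Q$ and $Q^2$, then*
$$\sum_{P_1\in S_1}\sum_{P_2\in S_2}\operatorname{mult}_{P_1+P_2}C\le\tfrac32\,\delta Q^2 .$$

*Proof.* An irreducible curve that is invariant under a nonzero translation contains infinitely many collinear points, and is thus a line. Hence the translates $C-P_1$, for $P_1\in S_1$, are distinct. Their union is a reduced curve of degree $\delta Q$. Let $\mu(P)$ be its multiplicity at $P$. The sum to be bounded is $\sum_{P\in S_2}\mu(P)$.

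The equation of the union is coprime to its derivative in a general direction, and that derivative has multiplicity at least $\mu(P)-1$ at $P$. Bézout's theorem gives $\sum_P\mu(P)(\mu(P)-1)\le(\delta Q)^2$. By Cauchy-Schwarz,
$$\sum_{P\in S_2}\max\{\mu(P)-1,0\}\le Q\cdot\delta Q .$$
Therefore $\sum_{P\in S_2}\mu(P)\le(1+\delta)Q^2\le\frac32\delta Q^2$. $\square$

We also need two standard facts about a function field $F$ in one variable over such a field $K$ [Fulton, 1969; Stichtenoth, 2009]. Let $v$ range over the normalized discrete valuations of $F/K$, and write $v^+=\max\{v,0\}$. Put $\deg y=[F:K(y)]$ for $y\in F\setminus K$, and $\deg y=0$ for $y\in K$.

**(F1)** For $y\ne0$, we have $\sum_vv(y)=0$. For $u\in K$ with $y\ne u$, we have $\sum_vv^+(y-u)=\deg y$.

**(F2)** Let $y,y'\in F\setminus K$ and $\eta=[F:K(y,y')]$. Let $C$ be the irreducible plane curve defined by the algebraic relation between $y$ and $y'$. Then $\eta\deg C\le\deg y+\deg y'$, and for all $(u,u')\in K^2$,
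$$\sum_v\min\{v^+(y-u),v^+(y'-u')\}=\eta\cdot\operatorname{mult}_{(u,u')}C .$$

The inequality in (F2) holds because the two partial degrees of the equation of $C$ are $(\deg y')/\eta$ and $(\deg y)/\eta$. The equality holds because the multiplicity at a point is the sum of the multiplicities of the branches there, and the ramification indices above each branch sum to $\eta$.

### A.2 Proof of Theorem 1

Put $Q=q^t$, and let $k\ge1$ satisfy $8k\le\min\{Q,Q^3/L\}$. Suppose that, for some $N\le2k$, the set of $X$ with a relation of size $N$ is not null. We derive a contradiction.

**Step 1: an analytic family of relations.** All probabilities depend on $X$ only through $z_i=x_i-x_m$, where $z_m=0$. The tuples $(z,\beta,c)$ that form a relation of size $N$ are the common zeros of finitely many analytic functions on an open set. They thus form a countable union of analytic submanifolds [Bierstone and Milman, 1988]. By Sard's theorem, the projection to $z$ is a submersion at some point of one of these submanifolds. Hence, on some open set of $z$, there is a relation in which $\beta_r$ and $c_r$ are analytic functions of $z$.

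Let $I=\{1,\dots,d+2\}$ and $J=\{d+3,\dots,m-1\}$, so that $|J|=m-d-3$. The open set contains a product $\Omega\times\Omega'$ of balls in the variables $z_I$ and $z_J$. By Lemma 1, we can fix $z_J=(\zeta_j)_{j\in J}\in\Omega'$ with the following two properties.

**(G1)** For all $\beta\ne0$, the numbers $e^{\beta\cdot\zeta_j}$, $j\in J$, have $\mathbb Q$-rank at least $|J|-d$.

**(G2)** For all $\beta$, all $\beta'\notin\{0,\beta\}$, and all $\lambda\in\mathbb R$, the numbers $e^{\beta'\cdot\zeta_j}-\lambda e^{\beta\cdot\zeta_j}$, $j\in J$, have $\mathbb Q$-rank at least $|J|-(2d+1)$.

From now on, $\beta_r$, $c_r$, and $w_{ri}=e^{\beta_r\cdot z_i}$ are analytic functions on $\Omega$, with $w_{rm}=1$. At every point of $\Omega$, the $\beta_r$ are distinct and the $c_r$ are nonzero.

**Step 2: passing to a curve.** Let $K_0=\mathbb R(w_{rj}:r\le N,\ j\in J)$. By Lemma 2, some $w_{r_0i_0}$ with $i_0\in I$ is transcendental over $K_0$. For $A_0\in\{\emptyset,\{i_0\}\}$ and $A\subseteq J$, define
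$$y_r=\sum_{i\notin A_0}w_{ri},\qquad u_r(A)=\sum_{j\in A}w_{rj}\in K_0 .$$
The two possible values of $y_{r_0}$ differ by $w_{r_0i_0}$. We can therefore fix $A_0$ so that $y_{r_0}$ is transcendental over $K_0$.

If $|A|\le3t$, then $|A_0\cup A|\le l-1$. So the top-$l$ order determines whether $a_m$ is the best alternative with index outside $A_0\cup A$. By Luce's choice property, this event has probability $1/(y_r-u_r(A))$ in component $r$. Hence
$$\sum_{r=1}^N\frac{c_r}{y_r-u_r(A)}=0\qquad\text{for all }A\subseteq J\text{ with }|A|\le3t. \tag{1}$$
All denominators are positive functions, so they are nonzero in $\mathcal M$.

Extend $y_{r_0}$ to a transcendence basis of $K_0(y_1,\dots,y_N)$ over $K_0$. Adjoin the other basis elements to $K_0$, and let $K$ be the algebraic closure of the result inside an algebraic closure of $\mathcal M$. Then $F=K(y_1,\dots,y_N)$ is a function field in one variable over $K$. All $u_r(A)$ lie in $K$, and $y_{r_0}$ does not.

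Consider the matrix with entries $1/(y_r-u_r(A))$, with rows indexed by the sets $A$ in (1). Column $r_0$ is a linear combination of the other columns. This is also true over $F$, since ranks do not depend on which field containing the entries is used. Choose a minimal dependent set $S$ of columns that contains $r_0$. Fix $r\in S$ for which $H=\deg y_r$ is largest. Then $H\ge1$.

**Step 3: choosing the removed sets.** If $y_s\notin K$, then $\beta_s$ is not identically zero. Choose $z^*\in\Omega$ at which all such $\beta_s$ are nonzero.

By (G1), there are $|J|-d=m-2d-3\ge3t(q-1)$ indices $j$ for which the numbers $w_{rj}(z^*)$ are $\mathbb Q$-independent. From these indices, form $3t$ disjoint blocks $B_1,\dots,B_{3t}$ of size $q-1$. Let $\mathcal F$ be the family of subsets of their union with at most one element in each block. Then $|\mathcal F|=Q^3$. The functions $u_r(A)$, for $A\in\mathcal F$, take distinct values at $z^*$, and so they are distinct elements of $K$.

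**Step 4: counting poles.** Write $o_s(A,v)=v^+(y_s-u_s(A))$. By (F1), $\sum_vo_s(A,v)=\deg y_s\le H$ for all $s\in S$.

Choose rows $A_1,\dots,A_{|S|-1}$ on which the columns in $S$ have rank $|S|-1$. Let $\Delta_s$, for $s\in S$, be the signed maximal minors of this submatrix. By minimality of $S$, they are all nonzero, and
$$\sum_{s\in S}\frac{\Delta_s}{y_s-u_s(A)}=0\qquad\text{for every row }A. \tag{2}$$

Put $\gamma(v)=v(\Delta_r)-\min_{s\in S}v(\Delta_s)\ge0$. Expanding the minors shows that
$$\min_{s\in S}v(\Delta_s)\ge-\sum_{p=1}^{|S|-1}\sum_{s\in S}o_s(A_p,v).$$
Since $\sum_vv(\Delta_r)=0$, we obtain
$$\sum_v\gamma(v)\le N^2H. \tag{3}$$

Suppose that $o_r(A,v)>0$. In (2), some term with $s\ne r$ has valuation at most that of the $r$-th term. For this $s$,
$$o_s(A,v)\ge o_r(A,v)-v(\Delta_r)+v(\Delta_s)\ge o_r(A,v)-\gamma(v).$$
Consequently,
$$o_r(A,v)\le\gamma(v)+\sum_{s\in S\setminus\{r\}}\min\{o_r(A,v),o_s(A,v)\}. \tag{4}$$

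The constants $u_r(A)$, for $A\in\mathcal F$, are distinct. So for each $v$, at most one $A\in\mathcal F$ has $o_r(A,v)>0$. Summing (4) over these pairs $(A,v)$ and using (3) gives
$$Q^3H\le N^2H+\sum_{s\in S\setminus\{r\}}\Gamma_s,\qquad\text{where}\quad \Gamma_s=\sum_{A\in\mathcal F}\sum_v\min\{o_r(A,v),o_s(A,v)\}. \tag{5}$$

**Step 5: two components share few poles.** Fix $s\in S\setminus\{r\}$. We show that
$$\Gamma_s\le H\max\{3Q^2,L\}. \tag{6}$$
If $y_s\in K$, then $\Gamma_s=0$. Otherwise, let $C$ be the plane curve of $(y_r,y_s)$, let $\delta$ be its degree, and let $\eta=[F:K(y_r,y_s)]$. Put $P_A=(u_r(A),u_s(A))$. By (F2),
$$\Gamma_s=\eta\sum_{A\in\mathcal F}\operatorname{mult}_{P_A}C,\qquad \eta\delta\le2H .$$

**Case 1: $\delta\ge2$.** Split $A\in\mathcal F$ into its part $A'$ in the first $t$ blocks and its part $A''$ in the other $2t$ blocks. Then $P_A=P_{A'}+P_{A''}$. There are $Q$ distinct points $P_{A'}$ and $Q^2$ distinct points $P_{A''}$. Lemma 3 gives $\Gamma_s\le\frac32\eta\delta Q^2\le3HQ^2$.

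**Case 2: $\delta=1$.** Now $y_s=\lambda y_r+\tau$ for some $\lambda,\tau\in K$, and $\eta=H$. So $\Gamma_s=H|\mathcal F'|$, where
$$\mathcal F'=\{A\in\mathcal F:u_s(A)-\lambda u_r(A)=\tau\}.$$
We need $|\mathcal F'|\le L$. Since $L\ge1$, we may assume that $\mathcal F'$ contains two distinct sets $A$ and $\tilde A$. Then
$$\lambda=\frac{u_s(A)-u_s(\tilde A)}{u_r(A)-u_r(\tilde A)},$$
and the denominator is nonzero at $z^*$. So $\lambda$ and $\tau$ are real analytic near $z^*$. Evaluating there, every $A\in\mathcal F'$ satisfies
$$\sum_{j\in A}\omega_j=\tau(z^*),\qquad\text{where }\ \omega_j=e^{\beta_s(z^*)\cdot\zeta_j}-\lambda(z^*)\,e^{\beta_r(z^*)\cdot\zeta_j}.$$

We have $\beta_s(z^*)\notin\{0,\beta_r(z^*)\}$. By (G2), there is a set $T\subseteq J$ with $|T|\le2d+1$ such that the $\omega_j$ with $j\in J\setminus T$ are $\mathbb Q$-independent. A member $A$ of $\mathcal F'$ is therefore determined by $A\cap T$. Hence
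$$|\mathcal F'|\le\prod_{p=1}^{3t}\big(1+|T\cap B_p|\big)\le L ,$$
where the last step uses $1+n\le2^n$ and the AM-GM inequality. This proves (6).

**Step 6: conclusion.** We have $N\le2k\le\frac14\min\{Q,Q^3/L\}$. Dividing (5) by $H$ and applying (6),
$$Q^3\le N^2+N\max\{3Q^2,L\}\le\frac{Q^2}{16}+\frac{3Q^3}{4}<Q^3 .$$
This is a contradiction. $\square$

### A.3 Proof of Corollary 1

Take $q=2$ and any $t\ge d+1$. Then $q^{3t}/L\ge2^{3t-2d-1}\ge2^t$. So Theorem 1 gives $k^*(X,l)\ge\lfloor2^{t-3}\rfloor$ whenever $m\ge3t+2d+3$ and $l\ge3t+2$. This proves the first claim.

For the second claim, take $t=\lfloor(m-2d-3)/3\rfloor$. Then $3t+2\le m-1$ and $t-3\ge(m-2d-14)/3$. The assumption $m\ge5d+6$ gives $t\ge d+1$. $\square$

### A.4 Proof of Theorem 2

By invariance of domain, a nonempty open subset of $\mathbb R^p$ has no continuous injection into an affine space of dimension less than $p$. In (a) and (b), let $k=k^*(X,l)\ge1$.

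**(a)** Near a mixture with $k$ distinct atoms of positive weight, distinct mixtures are parameterized by an open subset of $\mathbb R^{k(d+1)-1}$. Distributions over top-$l$ orders lie in an affine space of dimension $m!/(m-l)!-1$. So $k(d+1)\le m!/(m-l)!$.

**(b)** By monotonicity, it suffices to consider linear orders. Choose $\beta\ne0$ with $\beta\cdot x_1=\dots=\beta\cdot x_d$, which imposes only $d-1$ linear conditions. The $k$-mixtures supported on the line $\mathbb R\beta$ have $2k-1$ free parameters. Their distributions are invariant under permutations of $a_1,\dots,a_d$, and so lie in an affine space of dimension $m!/d!-1$. Hence $2k\le m!/d!$.

**(c)** Absorbing the normalizing constants into the coefficients, a relation of size $N$ for top-1 orders gives a function $f(x)=\sum_{r=1}^Nc'_re^{\beta_r\cdot x}$ that vanishes at $x_1,\dots,x_m$. It is nonconstant, because $N\ge2$, the $\beta_r$ are distinct, and the $c'_r$ are nonzero. Lemma 1 with $p=N(d+1)$ shows that, for almost every $X$, this requires $N(d+1)\ge m$. So there is no relation of size at most $2k$ when $2k(d+1)\le m-1$. $\square$

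### A.5 Proof of Corollary 2

The upper bound follows from Theorem 2(a). If $l\le4$, then Theorem 2(c) gives $k^*(X,l)\ge m^{\epsilon}/5\ge m^{\epsilon l/8}$ for large $m$.

For $l\ge5$, put
$$t=\Big\lfloor\frac{l-2}3\Big\rfloor\ge\frac l7,\qquad q=1+\Big\lfloor\frac{m-2d-3}{3t}\Big\rfloor,\qquad R=\frac{m-2d-3}{3t+2d+1}.$$
For large $m$, we have $q\ge R\ge m^\epsilon/4\ge8$ and $q^{3t}/L\ge R^{3t}$. Theorem 1 then gives
$$k^*(X,l)\ge\lfloor R^t/8\rfloor\ge R^t/16\ge(m^\epsilon/64)^t\ge m^{\epsilon l/8},$$
where the last inequality holds once $m^{\epsilon/8}\ge64$.

For fixed $d$ and $l$, we have $R=\Omega(m)$, so $R^t/16=\Omega(m^t)$. $\square$
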